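# The sample size required for unbiased, positive variational sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational sampling integrates every Gaussian density on $\mathbb R^d$ exactly from $n=(d+1)(d+2)/2$ random evaluations, but it is biased on other targets. Importance sampling is unbiased and nonnegative, but not exact. We determine the cost of having all three properties when the evaluation points are chosen before any value is seen. Under independent sampling, every nonnegative unbiased estimator of the normalizing constant dominates an explicit law in the convex order, at each individual target. Given $n$ extra draws, one estimator attains this law at all Gaussian targets simultaneously. For centered Gaussians in dimension $d\ge3$ with largest variance one and condition number at most $\kappa$, the least number of points that permits exactness lies between $K=\kappa^{(d-1)/2}$ and $n+\lceil K\rceil$. For a positive semidefinite estimate of all moments of order up to two, it lies between $(d+1)K$ and $n+O(dK)$. The estimators can be continued so that they have the same normal limit as variational sampling whenever that method and importance sampling both have finite asymptotic variance.

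## 1 Introduction

Much of Bayesian computation consists in integrating a density that is accessible only through its values. Given a positive function $p$ on $\mathbb R^d$, we wish to estimate

$$I(p)=\int p(x)\,\psi(x)\psi(x)^\top dx. \tag{1}$$

In the *scalar problem*, $\psi=1$ and $I(p)$ is the normalizing constant $Z(p)$. In the *moment problem*, $\psi(x)=(1,x)\in\mathbb R^{d+1}$ and $I(p)$ collects the moments of order at most two.

Importance sampling (IS) draws $x_1,\dots,x_N$ independently from a positive density $\pi$, called the window, and averages $(p/\pi)\psi\psi^\top$ over the draws. The result is unbiased and positive semidefinite. In the scalar problem, these two properties allow the estimate to replace a likelihood in a pseudo-marginal algorithm [1], whose efficiency improves as the estimate decreases in the convex order [2]. However, IS gains nothing from the target being Gaussian.

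Variational sampling (VS), introduced by Roche [16], uses the same draws to fit an exponential family $q_\theta=e^{\theta^\top\phi}$, $\theta\in\mathbb R^n$. It minimizes

$$\sum_{i=1}^N\frac{q_\theta(x_i)-p(x_i)\log q_\theta(x_i)}{\pi(x_i)} \tag{2}$$

and returns the moments of the fit. For the Gaussian family, $\phi$ lists the $n=(d+1)(d+2)/2$ monomials of degree at most two. A Gaussian target is recovered exactly from $n$ draws, whatever the window, as it is by the regression method of [17]. For other targets, Roche obtains a normal limit with covariance $\Sigma/N$, where

$$\Sigma=\int\frac{(p-q_\star)^2}{\pi}\,\phi\phi^\top dx \tag{3}$$

and $q_\star$ is the unnormalized Gaussian with the same moments as $p$. Unbiasedness holds only in this limit.

It is natural to ask whether the bias can be removed while keeping exactness and positivity. If positivity is abandoned, this is easy: interpolate at $n$ fixed points and use the fit as a control variate [15] for one random point. In the scalar problem it is also easy if a new point may be drawn from the fit. The question concerns the setting of VS itself, in which the points are fixed before any value is seen. This is the situation with a stored simulation or a single batch of parallel evaluations.

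Existing lower bounds do not answer it. Chatterjee and Diaconis [7] determine the sample size needed by the IS average. Block and Shetty [5] treat arbitrary estimators, in the worst case over a class of targets. Neither type of bound prevents an estimator from being exact on Gaussians, as VS shows. Jacob and Thiery [11] show that there is no general device for turning unbiased estimators into nonnegative ones, but they work in a different model.

This paper gives a lower bound that holds at each target for every nonnegative unbiased rule, together with rules that meet it. Section 2 identifies the best possible law of the estimate in the scalar problem under independent sampling. Section 3 deduces the number of points needed for exactness on centered, well-conditioned Gaussians. This number is exponential in $d$, against quadratic for VS. We determine it up to an additive $n+1$ for the normalizing constant, and up to an additive $n$ and an absolute factor for all moments. Section 4 shows that, for Gaussian windows and finite variances, the covariance (3) can be kept as well.

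Several ideas are borrowed. The condition under which one of $N$ draws can be selected so as to have a prescribed law is due to Artstein [3] and Border [6], and has reappeared in speculative decoding [10]. Our weighted selection follows the majorization approach to Border's theorem, for which see [13]. Arguing from a set that the sample misses is standard in lower bounds for rejection sampling [4]. Convex minorants were used by Cohen and Kaplan [8] to describe optimal nonnegative unbiased estimators for samples determined by a single random threshold.

## 2 Positive unbiased rules

A *target* is a Borel function $p>0$ for which (1) is finite. We write $\bar p=p/Z(p)$ and use the same symbol for a density and its measure. A *design* is a random tuple $X=(x_1,\dots,x_N)$ whose law does not depend on $p$. Its points may be dependent or deterministic. A *rule* $\hat I(p)$ is a measurable function of $X$, the values $p(x_i)$, and independent auxiliary randomness.

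We call a rule *valid* if, for every target, $\hat I(p)\succeq0$ almost surely and $\mathbb E\hat I(p)=I(p)$. It is *exact* at $q$ if $\hat I(q)=I(q)$ almost surely. No linearity or continuity is assumed.

### 2.1 Lower bounds

Every valid rule satisfies, for every Borel set $B$,

$$\mathbb E\big[\hat I(p)\,\mathbf 1\{X\subset B\}\big]\preceq\int_B p\,\psi\psi^\top dx. \tag{4}$$

Indeed, let $p_\varepsilon$ equal $p$ on $B$ and $\varepsilon p$ elsewhere. When all the points lie in $B$, the rule gives the same answer for $p$ and $p_\varepsilon$. By positivity, the left side of (4) is at most $\mathbb E\hat I(p_\varepsilon)=I(p_\varepsilon)$, and we let $\varepsilon\to0$.

**Proposition 2.1.** *Consider any design. Let $\Lambda$ be the density of the absolutely continuous part of the measure $A\mapsto\mathbb E\,\#\{i:x_i\in A\}$, so that $\int\Lambda\le N$. If a valid rule is exact at $q$, then $q\,\psi\psi^\top\preceq\Lambda\,I(q)$ almost everywhere. Equivalently,*

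$$q\,\psi^\top I(q)^{-1}\psi\le\Lambda\quad\text{almost everywhere.}$$

*Proof.* Let $A$ avoid a null set carrying the singular part of the measure. Apply (4) to $B=A^c$ and subtract from $I(q)$. This gives

$$\int_Aq\,\psi\psi^\top\preceq\mathbb P(X\text{ meets }A)\,I(q)\preceq\Big(\int_A\Lambda\Big)I(q).$$

Since $A$ is arbitrary, testing against a countable dense set of vectors proves the claim. ∎

For the rest of this section we consider the scalar problem with independent draws from $\pi$. Here (4) constrains the whole law of the estimate.

The Lorenz curve $\mathcal L_Y(s)$ of a nonnegative variable $Y$ with mean one is the integral of its quantile function over $[0,s]$. It is convex, and $\mathbb E[Y\mathbf 1_E]\ge\mathcal L_Y(\mathbb P(E))$ for every event $E$. We write $Y\le_{\rm cx}Y'$ if $\mathbb E\varphi(Y)\le\mathbb E\varphi(Y')$ for all convex $\varphi$. For variables with mean one, this is equivalent to $\mathcal L_Y\ge\mathcal L_{Y'}$ [18, Theorem 3.A.5].

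Given a probability density $\mu$, the Lorenz curve of the weight $w=\mu/\pi$ under $\pi$ is

$$F(u)=\min\{\mu(B):\pi(B)=u\}.$$

Let $G$ be the greatest convex minorant of $s\mapsto F(s^{1/N})$ on $[0,1]$, and let $g$ be its right derivative. Since $F(s)\le G(s)\le F(s^{1/N})$, the function $G$ increases continuously from $0$ to $1$. It is therefore the Lorenz curve of

$$W_N(\mu)=g(V),\qquad V\text{ uniform on }(0,1).$$

We also define

$$\nu(\mu,\pi)=\inf\{\nu\ge1:\ \mu(B)\ge\pi(B)^\nu\text{ for all Borel }B\}\in[1,\infty].$$

Then $W_N(\mu)=1$ almost surely if and only if $F(u)\ge u^N$ for all $u$, that is, if and only if $N\ge\nu(\mu,\pi)$.

**Proposition 2.2.** *Consider a valid scalar rule based on $N$ independent draws from $\pi$. For every target $p$, the ratio $Y=\hat I(p)/Z(p)$ satisfies*

$$Y\ge_{\rm cx}W_N(\bar p).$$

*In particular, exactness at $p$ requires $N\ge\nu(\bar p,\pi)$. Moreover, with $w=\bar p/\pi$,*

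$$\operatorname{Var}Y\ge\frac1N\,\mathbb E_\pi(w-N)_+^2,\qquad \mathbb E\min(Y,1)\le\mathbb E_\pi\min(w,N). \tag{5}$$

*Proof.* Take $\mu=\bar p$ and choose $B$ with $\pi(B)=u$ and $\bar p(B)=F(u)$. The event $\{X\subset B\}$ has probability $u^N$, so (4) gives $\mathcal L_Y(u^N)\le F(u)$. Thus $\mathcal L_Y$ is a convex minorant of $F(s^{1/N})$, and $\mathcal L_Y\le G$.

For (5), fix $t>0$. Let $A=\{w>Nt\}$ and let $H$ be the event that $X$ meets $A$. Then $\mathbb P(H)\le N\pi(A)$, and $\mathbb E[Y\mathbf 1_H]\ge\bar p(A)$ by (4). Hence

$$\mathbb E(Y-t)_+\ge\bar p(A)-tN\pi(A)=\mathbb E_\pi(w-Nt)_+.$$

The case $t=1$ gives the second inequality. The first follows from $\operatorname{Var}Y\ge\mathbb E(Y-1)_+^2=2\int_1^\infty\mathbb E(Y-t)_+\,dt$. ∎

The relative variance of IS is $\mathbb E_\pi(w-1)^2/N$. So wherever IS has infinite variance, every valid rule does too, even if the target is Gaussian. The second inequality in (5) extends the failure of IS described in [7] to all valid rules: if nearly all the mass of $\bar p$ lies where $w\gg N$, then $Y$ is close to zero with high probability.

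The argument does not always need unbiasedness on all targets. For closed $B$, we may replace $p_\varepsilon$ by $p\,e^{-\operatorname{dist}(\cdot,B)/\varepsilon}$. Suppose $p$ and $\pi$ are Gaussian and $p$ is at least as wide as $\pi$ in every direction. The sublevel sets of $w$ are then convex, so Proposition 2.2 holds at $p$ for rules that are valid only on log-concave targets.

### 2.2 Attaining the bound

The next result produces a weighted draw from $\mu$ whose weight has exactly the extremal law.

**Proposition 2.3.** *Let $\mu$ be a probability density. From $N$ independent draws from $\pi$ and auxiliary randomness, one can generate an index $J$ and a weight $W$, distributed as $W_N(\mu)$, such that*

$$\mathbb E[W\,h(x_J)]=\int h\,\mu\quad\text{for all Borel }h\ge0. \tag{6}$$

*If $N\ge\nu(\mu,\pi)$, then $W=1$ and $x_J$ has law $\mu$. If $\mu$ depends measurably on a parameter, the construction can be made measurable in that parameter.*

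*Proof.* The function $\ell(v)=Nv^{N-1}g(v^N)$ is nondecreasing, and

$$\int_0^u\ell=G(u^N)\le F(u),$$

with equality at $u=1$. Hence $w(x_1)\le_{\rm cx}\ell(V)$. Strassen's theorem [20] states that integrable laws in convex order admit a martingale coupling. So there is a pair $(w',\ell')$ with these two marginals and $\mathbb E[\ell'\mid w']=w'$.

Independently for each $i$, draw $\ell_i$ from the law of $\ell'$ given $w'=w(x_i)$. Then draw $V_i$ from the law of $V$ given $\ell(V)=\ell_i$, which is uniform on an interval or concentrated at a point. The pairs $(x_i,V_i)$ are independent and identically distributed, each $V_i$ is uniform, and $\mathbb E[\ell(V_i)\mid x_i]=w(x_i)$.

Let $J$ be the index of the largest $V_i$, and put $W=g(V_J^N)$. Since $V_J^N$ is uniform, $W$ has the required law. By symmetry,

$$\mathbb E[W\,h(x_J)]=N\,\mathbb E\big[V_1^{N-1}g(V_1^N)\,h(x_1)\big]=\mathbb E[w(x_1)h(x_1)],$$

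which is (6).

Finally, $F$, $G$ and $g$ depend measurably on any parameter of $\mu$. The martingale coupling can be chosen as a probability kernel in that parameter by [14, Theorem 1.3]. ∎

For a fixed target $q$, take $\mu=\bar q$. The rule $W\,p(x_J)/\bar q(x_J)$ is valid by (6), and it equals $Z(q)W$ at $p=q$. So Proposition 2.2 is sharp at every target. The exactness of VS lets a single rule do this on a whole family.

**Proposition 2.4.** *Suppose that the matrix $(\phi_j(x_i))_{i,j\le n}$ is almost surely invertible, as holds for linearly independent polynomial features. For every $N>n$ there is a valid scalar rule based on $N$ independent draws from $\pi$ such that*

$$\hat I(q_\theta)/Z(q_\theta)\ \text{ has the law of }\ W_{N-n}(\bar q_\theta)$$

*for every integrable $q_\theta$. In particular, the rule is exact at every $q_\theta$ with $\nu(\bar q_\theta,\pi)\le N-n$.*

*Proof.* Compute the VS fit $\hat q$ from the first $n$ draws. It interpolates $p$ at those points. Let $\mu=\hat q/Z(\hat q)$ if $\hat q$ is integrable, and $\mu=\pi$ otherwise. Apply Proposition 2.3 to the other $N-n$ draws and return $W\,p(x_J)/\mu(x_J)$.

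This is nonnegative, and by (6) its conditional mean given the first $n$ draws is $Z(p)$. If $p=q_\theta$, then $\hat q=q_\theta$ almost surely and the output is $Z(q_\theta)W$. ∎

As an example, take $d=2$, $\pi=\mathcal N(0,\mathrm{Id})$ and $\mu=\mathcal N(0,\mathrm{Id}/a)$ with $a\ge1$. The minimizing sets are $\{|x|^2>2t\}$. They have mass $e^{-t}$ under $\pi$ and $e^{-at}$ under $\mu$, so

$$F(u)=u^a,\qquad \nu(\mu,\pi)=a. \tag{7}$$

The smallest relative variance of a valid rule at this target is $(a-N)^2/(N(2a-N))$ for $N\le a$, and zero for $N\ge a$. That of IS is $(a-1)^2/(N(2a-1))$.

## 3 Gaussian targets

We now specialize to the Gaussian family, so that $n=(d+1)(d+2)/2$. We will use five properties of $\nu$.

**(a)** $\nu(\mu,\pi)\le\nu(\mu,\rho)\,\nu(\rho,\pi)$, directly from the definition.

**(b)** Applying the same measurable map to both laws cannot increase $\nu$, as one sees by taking preimages.

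**(c)** $\nu(\mu\otimes\rho,\pi\otimes\rho)\le\nu(\mu,\pi)$. Indeed, if $B_y$ denotes a section of $B$, Jensen's inequality gives

$$\int\mu(B_y)\rho(dy)\ge\int\pi(B_y)^\nu\rho(dy)\ge(\pi\otimes\rho)(B)^\nu.$$

**(d)** $\nu(\mu,\pi)\ge\operatorname{ess\,sup}\mu/\pi$, because $\mu(A)\le1-(1-\pi(A))^\nu\le\nu\,\pi(A)$.

**(e)** If $w=\mu/\pi\le C_0$ and $\pi(w\le t)\le C_0t^{c_0}$ for all $t>0$, with $c_0>0$, then $\nu(\mu,\pi)$ is bounded in terms of $C_0$ and $c_0$.

To prove (e), we must bound $\log F(u)/\log u$ on $(0,1)$. The quantile of $w$ at level $u$ is at least $(u/C_0)^{1/c_0}$, so $F(u)\ge c\,u^{1+1/c_0}$ with $c=c(C_0,c_0)>0$. This handles $u\le1-1/(2C_0)$. For larger $u$, the inequality $F(u)\ge1-C_0(1-u)$ gives $-\log F(u)\le2C_0(1-u)\le-2C_0\log u$.

### 3.1 The normalizing constant

For Gaussians with a common mean, the threshold for exactness has a closed form.

**Proposition 3.1.** *Let $\pi=\mathcal N(0,\Gamma_0)$ and $\mu=\mathcal N(0,\Gamma)$, and let $a_1\ge\dots\ge a_d$ be the eigenvalues of $\Gamma^{-1}\Gamma_0$. If $a_d<1$, then $\nu(\mu,\pi)=\infty$. Otherwise,*

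$$\nu(\mu,\pi)=\max\big\{\sqrt{a_1\cdots a_d},\ a_1\big\}.$$

*Proof.* By (b), $\nu$ is invariant under invertible linear maps. We may therefore assume $\Gamma_0=\mathrm{Id}$ and $\Gamma^{-1}=\operatorname{diag}(a_i)$.

If $a_d<1$, the ratio $\mu/\pi$ is unbounded and (d) gives $\nu=\infty$. Otherwise (d) gives $\nu\ge\sqrt{a_1\cdots a_d}$. The sets on which the first coordinate exceeds $t$ give $\nu\ge a_1$ as $t\to\infty$.

For the upper bound, first assume $a_1\le a_2\cdots a_d$. By (7), (b) and (c), multiplying two diagonal entries of a diagonal precision matrix by $e^\tau\ge1$ is a step with $\nu\le e^\tau$. We pass from $\pi$ to $\mu$ by such steps.

Place consecutive arcs of lengths $\log a_i$ on a circle of circumference $\sum_i\log a_i$. No arc is longer than half the circle. For $i\ne j$, let $\tau_{ij}$ be the length of the part of arc $i$ whose antipode lies in arc $j$. Then $\tau_{ij}=\tau_{ji}$ and $\sum_{j\ne i}\tau_{ij}=\log a_i$. One step for each pair $i<j$ thus leads from $\pi$ to $\mu$, and (a) gives

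$$\nu\le\exp\Big(\sum_{i<j}\tau_{ij}\Big)=\sqrt{a_1\cdots a_d}.$$

If $a_1>a_2\cdots a_d$, append an independent coordinate with precision $1$ under $\pi$ and $a_1/(a_2\cdots a_d)$ under $\mu$. The previous case gives $\nu\le a_1$ for the enlarged pair. Dropping the extra coordinate and using (b) completes the proof. ∎

One might hope to do much better with a different window, or with dependent or deterministic points. The following family shows that this is not possible. Let $\mathcal G_\kappa$ consist of the positive multiples of the densities $\mathcal N(0,\Gamma)$ with $\lambda_{\max}(\Gamma)=1$ and $\lambda_{\min}(\Gamma)\ge1/\kappa$. Put

$$K=\kappa^{(d-1)/2}.$$

**Proposition 3.2.** *Let $d\ge3$ and $\kappa\ge1$. For any design, a valid rule that is exact on $\mathcal G_\kappa$ needs $N\ge K$ in the scalar problem and $N\ge(d+1)K$ in the moment problem. In the scalar problem, $n+\lceil K\rceil$ independent standard normal draws suffice.*

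*Proof.* Let $\gamma$ be the standard normal density. For a unit vector $e$, let $q_e$ be the centered normal density with variance $1$ along $e$ and $1/\kappa$ in the orthogonal directions. At $e=x/|x|$, in either problem,

$$q_e(x)\,\psi(x)^\top I(q_e)^{-1}\psi(x)=K\gamma(x)|\psi(x)|^2.$$

Apply Proposition 2.1 to a countable dense set of directions $e$. By continuity in $e$, we get $\Lambda\ge K\gamma|\psi|^2$ almost everywhere. Integrating gives both lower bounds.

For $q\in\mathcal G_\kappa$ and $\pi=\gamma$, the numbers $a_i$ lie in $[1,\kappa]$ and $a_d=1$. Proposition 3.1 gives $\nu(\bar q,\gamma)\le\max(K,\kappa)=K$, and Proposition 2.4 applies. ∎

In the scalar problem, the lower bound is the integral of the upper envelope of the normalized family. This quantity is known in universal coding as the Shtarkov integral [19].

### 3.2 Moments of order up to two

The moment problem needs a further idea. With positive probability, all the draws fall in a small ball, and then no nonnegative combination of the matrices $\psi(x_i)\psi(x_i)^\top$ equals $I(q)$. Reweighting the sample therefore cannot work. We will instead remove a multiple of the identity from an IS estimate and estimate that multiple separately, using Proposition 2.3.

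In this subsection, $C$ denotes an absolute constant that may change from line to line. Put

$$k=d+1\ge4,\qquad \rho=\frac{\gamma|\psi|^2}{k},\qquad v=\sqrt k\,\frac{\psi}{|\psi|},\qquad \gamma'=\mathcal N\big(0,(1+1/d)\,\mathrm{Id}\big).$$

Then $\rho$ is a probability density, $|v|^2=k$ and $\mathbb E_\rho vv^\top=\mathrm{Id}$.

**Lemma 3.3.** *We have $\nu(\rho,\gamma')\le C$. There is also an absolute integer $C_1\ge8$ with the following property. If $b=C_1k$, the points $y_1,\dots,y_b$ are independent with law $\rho$, and $S=b^{-1}\sum_iv(y_i)v(y_i)^\top$, then*

$$\mathbb P\big(\|S-\mathrm{Id}\|>\tfrac14\ \big|\ y_1\big)\le2e^{-k},\qquad \mathbb P\big(\lambda_{\min}(S)\le t\big)\le Ck^3t^{1/5}\quad(t>0). \tag{8}$$

*Proof.* With $\chi=|x|^2/k$, the ratio $w=\rho/\gamma'$ equals $(1+1/d)^{d/2}(1/k+\chi)e^{-\chi/2}$. Hence $\chi e^{-\chi/2}\le w\le2\sqrt e$. Under $\gamma'$, the variable $d\chi$ is chi-square with $d$ degrees of freedom, so $\mathbb E\chi^{-1}\le3$ and $\mathbb Ee^{\chi/4}\le\sqrt2$. The Cauchy–Schwarz inequality gives $\mathbb Ew^{-1/4}\le2$. Markov's inequality and (e) prove the first claim.

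Next we check that $v$ is sub-Gaussian under $\rho$ with an absolute constant. For a unit vector $u=(u_0,u')$,

$$|\langle v,u\rangle|\le\xi+\sqrt k\,\big|\langle x/|x|,u'\rangle\big|,\qquad \xi=\sqrt k/|\psi|\le\sqrt k.$$

The second term is sub-Gaussian because $x/|x|$ is uniform on the sphere. For $4\le t\le\sqrt k$, on the event $\{\xi>t\}$ we have $\rho\le\gamma$ and $|x|^2\le d/8$. The Chernoff bound for the chi-square law then gives $\rho(\xi>t)\le(e/8)^{d/2}\le e^{-t^2/4}$.

By [21, Theorem 5.39], an $m\times k$ matrix with independent isotropic sub-Gaussian rows has all its singular values within $C\sqrt k+t$ of $\sqrt m$, with probability at least $1-2e^{-ct^2}$. The constants depend only on the sub-Gaussian norm. So, for $C_1$ large enough, the average of $vv^\top$ over $y_2,\dots,y_b$ is within $1/8$ of $\mathrm{Id}$ with probability at least $1-2e^{-k}$. Including $y_1$ adds at most $k/b\le1/8$ to this distance. This proves the first bound in (8).

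For the second bound, note that under $\gamma$ the variable $\langle\psi,u\rangle$ has law $\mathcal N(u_0,1-u_0^2)$. Its density on $[-1/4,1/4]$ is bounded uniformly in $u$, so $\gamma(|\langle\psi,u\rangle|\le\eta)\le C\eta$ for all $\eta>0$. Also $\mathbb E_\rho|\psi|^2\le2k$. Splitting according to whether $|\psi|$ exceeds $R=\varepsilon^{-1/5}$, we obtain

$$\rho\big(|\langle\psi,u\rangle|\le\varepsilon|\psi|\big)\le2k/R^2+C\varepsilon R^3\le Ck\,\varepsilon^{2/5}. \tag{9}$$

Let $U$ be the square matrix with columns $v(y_i)/\sqrt k$, $i\le k$. Let $\delta_i$ be the distance from its $i$th column to the span of the others. Conditioning on the other columns, (9) gives $\mathbb P(\delta_i\le\varepsilon)\le Ck\,\varepsilon^{2/5}$. The rows of $U^{-1}$ have norms $1/\delta_i$, and $S\succeq(k/b)UU^\top$. Hence $\lambda_{\min}(S)\ge\min_i\delta_i^2/b$. A union bound with $\varepsilon=\sqrt{bt}$ finishes the proof. ∎

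**Proposition 3.4.** *Let $d\ge3$ and $\kappa\ge1$. There is a valid rule for the moment problem that is exact on $\mathcal G_\kappa$ and uses at most $n+C(d+1)K$ independent draws from $\gamma'$. For every target, its output is almost surely positive definite.*

*Proof.* **Step 1: reduction to draws from $\rho$.** Compute the VS fit from the first $n$ draws. Let $\Gamma$ be its covariance if the fit belongs to $\mathcal G_\kappa$, and let $\Gamma=\mathrm{Id}$ otherwise. We condition on these draws and change variables by $x\mapsto\Gamma^{-1/2}x$, including the Jacobian in the target. This transforms $I(p)$ by a known congruence, which preserves unbiasedness, exactness and positive definiteness.

In the new coordinates, a target from $\mathcal G_\kappa$ is a multiple of $\gamma$. The remaining draws have law $\pi'=\mathcal N(0,(1+1/d)\Gamma^{-1})$. Proposition 3.1 gives $\nu(\gamma',\pi')\le K$, so $\nu(\rho,\pi')\le CK$ by (a) and Lemma 3.3. By Proposition 2.3, each group of $\lceil CK\rceil$ draws supplies one point with law $\rho$.

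It remains to construct, from $O(k)$ independent points with law $\rho$, a valid rule that is exact when $f=p/\gamma$ is constant. Note that $I(p)=\mathbb E_\rho[f\,vv^\top]$.

**Step 2: an unbiased estimate with a narrow spectrum.** Take a block $Y=(y_1,\dots,y_b)$ as in Lemma 3.3. Put $\sigma=1$ if $\|S-\mathrm{Id}\|\le1/4$, and $\sigma=1/(2k)$ otherwise. By (8), the function $r(y)=\mathbb E[\sigma\mid y_1=y]$ takes values in $[3/4,1]$. Define

$$A(f)=\frac\sigma b\sum_{i=1}^b\frac{f(y_i)}{r(y_i)}\,v(y_i)v(y_i)^\top.$$

Conditioning the $i$th term on $y_i$ shows that $\mathbb EA(f)=I(p)$ and $\mathbb EA(1)=\mathrm{Id}$.

We have $\sigma S\preceq A(1)\preceq\frac43\sigma S$ and $\|S\|\le k$. So the spectrum of $A(1)$ lies in $[3/4,5/3]$ when $\sigma=1$, and in $[0,2/3]$ otherwise. Both intervals have length less than one. Writing $\lambda=\lambda_{\min}(A(1))$ and $\beta=\min_if(y_i)$, we therefore always have

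$$A(1)\prec(1+\lambda)\,\mathrm{Id},\qquad A(f)\succeq\beta A(1)\succeq\beta\lambda\,\mathrm{Id}. \tag{10}$$

**Step 3: a second block with a tilted law.** We have $\lambda\le5/3$, and $\bar\lambda=\mathbb E\lambda$ lies in $[9/16,1]$. For $t<3/4$, the event $\lambda\le t$ implies both $\|S-\mathrm{Id}\|>1/4$ and $\lambda_{\min}(S)\le2kt$. Using (8) and bounding a minimum by the geometric mean,

$$\mathbb P(\lambda\le t)\le\min\{2e^{-k},\,Ck^4t^{1/5}\}\le Ct^{1/10}.$$

By (e), the block law $(\lambda/\bar\lambda)\rho^{\otimes b}$ has $\nu\le C$ relative to $\rho^{\otimes b}$. Proposition 2.3, applied on $\mathbb R^{db}$, selects a block $Y'$ with this law from a bounded number of fresh blocks. Let $\beta'$ be the minimum of $f$ over $Y'$. Then $\beta'$ is independent of $Y$, and $\mathbb E\beta'=\mathbb E[\lambda\beta]/\bar\lambda$. This mean is finite because $\mathbb E_\rho f=\operatorname{tr}I(p)/k$.

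**Step 4: the rule.** Return

$$\hat I(p)=\big[A(f)-\beta\lambda\,\mathrm{Id}\big]+\beta'\big[(1+\lambda)\,\mathrm{Id}-A(1)\big].$$

By (10) and $\beta'>0$, this matrix is positive definite. Its mean is

$$I(p)-\mathbb E[\lambda\beta]\,\mathrm{Id}+\frac{\mathbb E[\lambda\beta]}{\bar\lambda}\,\bar\lambda\,\mathrm{Id}=I(p).$$

If $f$ equals a constant $z$, then $\beta=\beta'=z$ and $A(f)=zA(1)$, so $\hat I(p)=z\,\mathrm{Id}=I(p)$.

We have used a bounded number of blocks of $C_1k$ points, each point costing $\lceil CK\rceil$ draws. This gives the stated count. ∎

A positive definite moment matrix determines a unique unnormalized Gaussian. The rule of Proposition 3.4 therefore returns a proper Gaussian fit for every target, and the moments (1) of that fit are unbiased.

## 4 Monte Carlo implementation

The rules above were designed for targets in the family. We now continue them with further draws so that they also converge like VS outside it. We use the VS fit as an adaptive control variate, in the manner of [12], and truncate it to preserve positivity.

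Let $\hat I_{m_0}$ be a valid rule for either problem, based on the first $m_0\ge n$ independent draws from $\pi$. For $m\ge m_0$, let $\hat q_m$ minimize (2) over the first $m$ draws, with Gaussian features. The minimizer exists and is unique almost surely [16, Proposition 2.1], although it need not be integrable. Define

$$\tilde q_m(x)=\hat q_m(x)\,\mathbf 1\big\{\hat q_m(x)\psi(x)\psi(x)^\top\preceq m\,\pi(x)\hat I_m\big\},\qquad h_m=\frac{p-\tilde q_m}{\pi}\,\psi\psi^\top,$$

and update the estimate by

$$(m+1)\hat I_{m+1}=m\hat I_m+I(\tilde q_m)+h_m(x_{m+1}). \tag{11}$$

**Proposition 4.1.** *Every rule $\hat I_N$, $N\ge m_0$, is valid. It is positive definite if $\hat I_{m_0}$ is, and it is exact at every Gaussian at which $\hat I_{m_0}$ is exact. Suppose in addition that $\pi$ is Gaussian and that*

$$\int\frac{p^2+q_\star^2}{\pi}\,|\phi|^2\,dx<\infty. \tag{12}$$

*Then, as $N\to\infty$ with $m_0$ fixed, the entries of $\sqrt N\,(\hat I_N-I(p))$ converge jointly to a centered normal law. Its covariances are the corresponding entries of $\Sigma$ in (3).*

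*Proof.* The truncation ensures that $0\preceq\tilde q_m\psi\psi^\top/\pi\preceq m\hat I_m$. By induction, all terms in (11) are integrable and $\hat I_{m+1}\succeq0$. Given the past, $I(\tilde q_m)+h_m(x_{m+1})$ has mean $I(p)$, so unbiasedness is preserved.

If $\tilde q_m$ is nonzero on a set of positive measure, then $I(\tilde q_m)\succ0$. Otherwise, almost surely nothing is subtracted from $m\hat I_m$. Positive definiteness is preserved in both cases.

Suppose that $\hat I_{m_0}$ is exact at a Gaussian $q$, and take $p=q$. Then $\hat q_m=q$, and Proposition 2.1 gives $q\psi\psi^\top\preceq m_0\pi I(q)$ almost everywhere. By induction, the truncation is inactive and $\hat I_m=I(q)$ for all $m$.

We turn to the limit. Write $q_\star=q_{\theta_\star}$. Divided by the sample size, (2) is a convex function of $\theta$. By the law of large numbers and convexity, it converges almost surely, uniformly near $\theta_\star$, to $\int q_\theta-\theta^\top\int p\,\phi$. This limit is strictly convex and is minimized at $\theta_\star$. Hence the parameter of $\hat q_m$ tends to $\theta_\star$ almost surely.

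Since $\pi$ is Gaussian, (12) implies that the quadratic part of $\log(q_\star^2/\pi)$ is negative definite. So $Q=q_\star e^{\varepsilon(1+|x|^2)}$ satisfies $\int Q^2|\phi|^2/\pi<\infty$ for some $\varepsilon>0$. Almost surely, $\tilde q_m\le Q$ for all large $m$.

By (11), the sequence $m(\hat I_m-I(p))$ is a martingale with increments

$$D_{m+1}=h_m(x_{m+1})-\mathbb E_\pi h_m.$$

Their conditional second moments form an almost surely bounded sequence, so they are summable after division by $m^2$. The martingale strong law [9, Theorem 2.18] gives $\hat I_m\to I(p)\succ0$ almost surely. At each $x$, the truncation is therefore eventually inactive. By dominated convergence, almost surely,

$$h_m\to h=\frac{p-q_\star}{\pi}\,\psi\psi^\top\quad\text{in }L^2(\pi).$$

Since $\mathbb E_\pi h=0$, the martingale differences $D_{m+1}-h(x_{m+1})$ have conditional second moments tending to zero almost surely. Fix $\eta>0$ and stop their sum just before these moments add up to more than $\eta N$. The stopped sum has second moment at most $\eta N$, and it equals the full sum up to time $N$ with probability tending to one. As $\eta$ is arbitrary,

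$$\sqrt N\,(\hat I_N-I(p))=\frac1{\sqrt N}\sum_{m=1}^Nh(x_m)+o_{\mathbb P}(1).$$

The central limit theorem completes the proof. ∎

Condition (12) says precisely that IS and VS both have finite asymptotic covariance. Start (11) from the rules of Propositions 3.2 and 3.4. For every sample size above the stated thresholds, the resulting rules are unbiased, positive and exact on $\mathcal G_\kappa$, and under (12) they have the limit law of VS.

## 5 Conclusion

Variational sampling can be made unbiased without losing positivity, exactness on $\mathcal G_\kappa$ or, under (12), its asymptotic variance. What is lost is its small sample size. With points fixed in advance and $\kappa>1$ fixed, the quadratic number of evaluations must be replaced by about $\kappa^{(d-1)/2}$ for the normalizing constant, and by a quantity of order $d\,\kappa^{(d-1)/2}$ for all moments. Below the scalar threshold, Proposition 2.2 gives the best law that a valid rule can have at each target under independent sampling.

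Some questions remain. We do not know how many of the $n$ extra draws in Proposition 2.4 are necessary, and the absolute constant in Proposition 3.4 is not determined. Our selection step uses Strassen's theorem, so the upper bounds count sample points and not arithmetic operations. Finally, for targets outside the family, our accuracy guarantee is only asymptotic.
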